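# A Probability Ranking Principle for Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine does not know where its user will stop reading. For average relevance this does not matter: by the probability ranking principle, one ranking is optimal at every cutoff. Takehi, Diaz, and Sakai argue that the average is the wrong target for an ambiguous query. They propose to minimize VRisk, the expected loss of the worst-served $\beta$-fraction of intents. Under this objective the principle fails, and the classical ranking can be $1/\beta$ times riskier than necessary. We determine how much of the principle can be recovered. With average relevance as the base metric, every query has **a single ranking whose VRisk is within a factor $O(1+\log(1/\beta))$ of optimal at every cutoff**. The factor does not depend on the number of documents, intents, or cutoffs, and the ranking can be found in expected polynomial time. The bound is tight, even with binary relevance, randomization, and unlimited computation. The proof analyzes a symmetric form of quicksort with the Hardy–Littlewood maximal inequality.

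## 1 Introduction

Ranked lists serve users of unknown patience. One user reads three results and another reads fifty. The probability ranking principle [17] explains why one list can serve both: sorting by expected relevance maximizes the average value of the top $k$ for all $k$ at once.

Takehi, Diaz, and Sakai [21] observe that this ranking can abandon minority intents. They also show that intent-weighted metrics offer no remedy when the base metric is linear. They propose VRisk, the conditional value at risk (CVaR) of the per-intent loss at a fixed cutoff $k$. Fixing $k$ brings back the problem that the classical principle solved. The safest two documents need not include the safest single document, so a list made safe for one user may be unsafe for a more or less patient one.

We therefore ask whether risk minimization has a ranking principle of its own. **How close can one ranking come to the minimum risk at all cutoffs simultaneously?** The naive ranking comes within a factor $1/\beta$. We show that the answer is logarithmic in $1/\beta$. The main difficulty is that every cutoff adds a constraint, and there can be arbitrarily many cutoffs. Both divide-and-conquer and a union bound lose a logarithm of their number.

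Our contributions are as follows.

- We prove that one ranking is within $O(1+\log(1/\beta))$ of the optimal VRisk at every cutoff, and we give an efficient algorithm, **NestRank**, that finds it.
- We prove a matching lower bound. More precisely, the price of serving $N$ cutoffs with one ranking is $\Theta(1+\log\min\{N,1/\beta\})$.
- We obtain an $O(\log m)$-approximation for min–max regret selection with $m$ scenarios, for all cardinalities at once. The best earlier factor we know of is linear in $m$, for a single cardinality.
- We show where the principle ends. If losses are averaged over positions before the tail is taken, as with DCG, the price becomes polynomial in $1/\beta$.

## 2 Related Work

### 2.1 Ranking Principles and Diversification

The limits of the probability ranking principle are well known [9, 12]. Intent-aware diversification [1] and portfolio ranking [22] replace it with other objectives. The closest work is [21], from which we take the model and the metric. Its greedy algorithm, VRisker, targets one cutoff. We know of no earlier bound below order $1/\beta$ that compares every prefix of a ranking with the optimal VRisk.

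### 2.2 Regret and Incremental Optimization

With $m$ equally likely intents and $\beta=1/m$, minimizing VRisk at one cutoff is min–max regret selection. Averaging the scenarios gives a factor $m$ [4], which Chassein and Goerigk [7] improve to $\varepsilon m$ for any fixed $\varepsilon>0$. Better bounds are known for nonnegative *costs* in place of regret [10, 15]. Our single-cutoff step adapts that LP-rounding approach.

Nested solutions for all cardinalities have been studied for $k$-median and related problems [14, 16]. We borrow their idea of processing optimal values in geometric classes. In those problems the optimum is monotone in $k$. Here it is not, and the difficulty lies within a single class.

Several other ideas have precedents. Random pivots that resolve inconsistent preferences come from [2, 3]. Symmetric exchanges that preserve marginals come from swap rounding [8]. Our lower bound uses a halving argument like that of online load balancing [5].

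## 3 Problem Formulation

### 3.1 Preliminaries

Fix a query with a set $\mathcal D$ of $n$ documents and finitely many intents $c$ of probability $p_c>0$. Write $r_c(d)\ge0$ for the relevance of document $d$ to intent $c$, and $r_c(S)=\sum_{d\in S}r_c(d)$. For a vector $z$ indexed by intents, let $\langle z\rangle=\sum_c p_cz_c$. Products of such vectors are taken entrywise.

A *ranking* $R$ is an ordering of $\mathcal D$, and $R_k$ is the set of its first $k$ documents. Two sets are *nested* if one contains the other. Any family of pairwise nested sets consists of prefixes of some ranking.

### 3.2 Risk at a Cutoff

We use the default setting of [21], namely average relevance with the oracle target. The loss of a $k$-set $S$ is

$$\ell_c(S)=\max_{|S'|=k}r_c(S')-r_c(S).$$

We omit the factor $1/k$, which cancels in every ratio. Binary relevance gives Precision@$k$. The loss extends affinely to *fractional $k$-sets*, that is, vectors $x\in[0,1]^{\mathcal D}$ with sum $k$.

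For $\beta\in(0,1]$, CVaR has the standard primal [18] and dual forms

$$\rho(z)=\min_{\zeta}\Big\{\zeta+\tfrac1\beta\langle(z-\zeta)_+\rangle\Big\}=\max_{\varphi\in\mathcal W}\langle\varphi z\rangle,\qquad \mathcal W=\{\varphi:0\le\varphi\le1/\beta,\ \langle\varphi\rangle=1\}.$$

It is monotone, subadditive, and positively homogeneous. For $z\ge0$ it satisfies

$$\langle z\rangle\le\rho(z)\le\langle z\rangle/\beta.\tag{1}$$

We write

$$\mathrm{VRisk}(S)=\rho(\ell(S)),\qquad \mathrm{OPT}_k=\min_{|S|=k}\mathrm{VRisk}(S),\qquad L=1+\ln(1/\beta).$$

The benchmark $\mathrm{OPT}_k$ may use a different set for each $k$.

### 3.3 Existing Rankers Can Be Far from Optimal

The naive ranking sorts documents by $\langle r(d)\rangle$. Its $k$-th prefix has the minimum mean loss $\nu_k$, so (1) gives

$$\nu_k\le\mathrm{OPT}_k\le\mathrm{VRisk}(\mathrm{Naive}_k)\le\nu_k/\beta.\tag{2}$$

The factor $1/\beta$ is tight already at $k=1$. Take $1/\beta\ge3$ equally likely intents, each with a private document of relevance 1. Add a document of relevance 1 to all intents but one, and a document of relevance $1-\beta-\varepsilon$ to all intents. Unspecified relevances are 0. Naive picks the first added document, with risk 1. The second has risk $\beta+\varepsilon$.

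**Table 1.** Two equally likely intents, with $\beta=1/2$. The relevance vectors are $a=(10,0)$, $b=(0,10)$, and $u=u'=(1,1)$. The optimal sets are not nested.

| Set | $\{u\}$ | $\{a\}$ | $\{a,b\}$ | $\{u,u'\}$ | $\{u,a\}$ |
|---|---|---|---|---|---|
| VRisk | **9** | 10 | **1** | 9 | 10 |

Table 1 shows that no ranking need be exactly optimal at all cutoffs. On this instance VRisker with $k=2$ returns $\{u,u'\}$, and its ratio grows without bound as the value 10 is increased. The example also contradicts the $1-1/e$ bound stated in [21, Theorem 1], which we do not use.

## 4 The Ranking Principle for Risk

**Theorem 1 (One ranking for all cutoffs).** *There is an absolute constant $C$ such that, for every query and every $\beta\in(0,1]$, some ranking $R$ satisfies*

$$\mathrm{VRisk}(R_k)\le C\,\big(1+\ln(1/\beta)\big)\,\mathrm{OPT}_k\qquad\text{for all }k=1,\dots,n.$$

*For rational input, such a ranking can be found in expected polynomial time.* Proof in Appendix A.5.

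The output is one fixed list, and the bound holds for it with certainty. Taking $m$ equally likely intents and $\beta=1/m$ gives the result on min–max regret selection.

**Theorem 2 (Lower bound).** *Let $h\ge1$ be an integer with $2^h\le1/\beta$. There is a query with binary relevance, $2^h$ intents, and $2^h$ cutoffs with $\mathrm{OPT}_k=1$, such that every ranking has $\mathrm{VRisk}(R_k)\ge h/2$ at one of these cutoffs. Every random ranking has $\rho(\mathbb E\,\ell(R_k))\ge h/4$ at one of them.* Proof in Appendix A.6.

The logarithm is thus a cost of showing one list, and no amount of computation removes it. When only a few cutoffs matter, the cost is smaller.

**Theorem 3 (Few cutoffs).** *For any $N$ cutoffs, some ranking satisfies $\mathrm{VRisk}(R_k)\le4\lceil\log_2(N+1)\rceil\,\mathrm{OPT}_k$ at all of them.* Proof in Appendix A.7.

Together, the three theorems show that the worst-case price of serving $N$ cutoffs is $\Theta(1+\log\min\{N,1/\beta\})$.

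## 5 Optimization: NestRank

### 5.1 Two Formulas for the Loss

Let $\theta_{c,k}$ be the $k$-th largest value of $r_c$. The best $k$-set has value $k\theta_{c,k}+\sum_d(r_c(d)-\theta_{c,k})_+$. Hence, for $|S|=k$,

$$\ell_c(S)=\sum_{d\in S}(\theta_{c,k}-r_c(d))_++\sum_{d\notin S}(r_c(d)-\theta_{c,k})_+.\tag{3}$$

Each document contributes one nonnegative term, which is a vector over intents. Call $S$ *$B$-admissible* if each of these $n$ vectors has $\rho\le B$.

Next define the *crossing number* of two sets by

$$\operatorname{cr}(A,G)=\min\{|A\setminus G|,|G\setminus A|\}=\min\{|A|,|G|\}-|A\cap G|.$$

It vanishes exactly when the sets are nested. Let $G_{c,t}=\{d:r_c(d)\ge t\}$. The ranking sorted by $r_c$ is nested with every $G_{c,t}$, so

$$\ell_c(S)=\int_0^\infty\operatorname{cr}(S,G_{c,t})\,dt.\tag{4}$$

Along any ranking, $\operatorname{cr}(R_k,G)$ is *unimodal*: it is nondecreasing for $k\le|G|$ and nonincreasing for $k\ge|G|$.

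### 5.2 Building Blocks

The first tool fits a ranking between two prefixes that are already fixed. Given $A\subseteq A'$ and a ranking $R$, the *splice* of $R$ between $A$ and $A'$ lists $A$ first and then $A'\setminus A$ in the order of $R$.

**Lemma 1 (Splicing).** *Let $T_k$ be the $k$-th prefix of the splice, where $|A|\le k\le|A'|$. There is $W\in\{A,A'\}$ such that $\ell(T_k)\le\ell(R_k)+\ell(W)$ for every relevance function.* Proof in Appendix A.1.

The second tool treats each cutoff separately.

**Lemma 2 (One cutoff).** *If $\mathrm{OPT}_k>0$, we can find in expected polynomial time*

- *an integer power of two $B_k<2\,\mathrm{OPT}_k$,*
- *a fractional $k$-set $x_k$ with $\rho(\ell(x_k))\le B_k$, and*
- *a $B_k$-admissible $k$-set $S_k$ with $\mathrm{VRisk}(S_k)\le10LB_k$.*

Proof in Appendix A.2.

A *stochastic ranking* [19] is a doubly stochastic matrix $Y$ of documents by ranks. Its $k$-th prefix is the fractional set $Y_k(d)=\sum_{j\le k}Y_{dj}$. The next proposition is the core of the paper.

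**Proposition 1 (Stochastic principle).** *Suppose that $\rho(\ell(x_k))\le B$ for fractional $k$-sets $x_k$, $k\in K$. Then some stochastic ranking has $\rho(\ell(Y_k))\le56LB$ for all $k\in K$. It can be found by linear programming.* Proof in Appendix A.3.

By duality, it suffices to answer an adversary who weights the cutoffs and chooses a tail of intents at each one. We make the sets nested by a quicksort whose pivots are sets. This moves loss between cutoffs, but only in a way controlled by the maximal function of the adversary's weights. The weights have mean 1 and are at most $1/\beta$, so their maximal function has mean $O(L)$.

The last tool rounds all prefixes at once.

**Lemma 3 (Rounding).** *From a stochastic ranking $Y$ we can sample in polynomial time a ranking $R$ with the following property. For every $G\subseteq\mathcal D$, put $e_k(G)=\min\{k,|G|\}-\sum_{d\in G}Y_k(d)$ and*

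$$Z_G=\max_k\big(\operatorname{cr}(R_k,G)-9e_k(G)\big)_+.$$

*Then $\mathbb E\exp(Z_G/25)\le2$.* Proof in Appendix A.4.

### 5.3 The Algorithm

By (4), the rounding error for an intent scales with the range of its relevance values. We keep that range small by grouping cutoffs with similar thresholds $\theta_k$. Admissibility then makes the groups nest automatically.

> **Algorithm 1: NestRank**
>
> 1. Fix $\varnothing$, $\mathcal D$, and the naive prefix at every cutoff with $\nu_k=0$.
> 2. At every other cutoff, compute $B_k$, $x_k$, and $S_k$ by Lemma 2.
> 3. For each value $B$, in increasing order, with $K=\{k:B_k=B\}$:
>    - (a) Compute $Y$ by Proposition 1.
>    - (b) Scan $K$ upward and split it into maximal consecutive groups whose ends $a\le b$ satisfy $\rho(\theta_a-\theta_b)\le2B$.
>    - (c) In each group, set $T_a=S_a$. Obtain $T_b$ by splicing $S_b$ between $S_a$ and the first set of the next group (or $\mathcal D$).
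>    - (d) In each group, round $Y$ by Lemma 3 until (9) below holds. Splice the result between $T_a$ and $T_b$.
>    - (e) Splice the ranking obtained for $K$ between consecutive fixed prefixes. Fix the new prefixes at the cutoffs in $K$.
> 4. Return the resulting ranking.

## 6 Scope of the Principle

**Q: Does the ranking need a model of user patience?**

**A:** No. For every distribution $\sigma$ of stopping depths, Theorem 1 gives $\sum_k\sigma_k\mathrm{VRisk}(R_k)\le CL\sum_k\sigma_k\mathrm{OPT}_k$. This compares the ranking with a system that is told each user's depth in advance.

**Q: Does the principle hold with DCG as the base metric?**

**A:** No. For a discount $w_1\ge\dots\ge w_n\ge w_{n+1}=0$, the loss against the oracle is

$$\ell^w_c(R)=\sum_k(w_k-w_{k+1})\,\ell_c(R_k).$$

Here losses are averaged over depths before the tail is taken. An optimal ranking can then spread its failures over different intents at different depths, but only if it knows the metric.

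**Proposition 2 (Discounted base metrics).** *Let $\beta=1/m$ for an integer $m\ge3$.*

1. *There is a query on which every ranking is a factor at least $1/\beta$ from minimizing $\rho(\ell^w)$ for some discount $w$. The naive ranking attains this factor for all $w$.*
2. *There is a query on which every ranking is a factor at least $1/(2\sqrt\beta)$ from the optimal VRisk under DCG@$k$, for some $k$.*

Proof in Appendix A.8.

A system can therefore be robust without knowing user patience when risk is assessed at each depth. When the discount is placed inside the risk measure, no ranking that ignores the discount beats Naive in the worst case.

## 7 Limitations

The results are theoretical, and we report no experiments. Our proof gives $C=3016$, which we have not optimized, so the numerical bound improves on $1/\beta$ only for very small $\beta$. NestRank solves linear programs and is slower than a greedy re-ranker. It depends on $\beta$ and does not promise to match the average relevance of Naive. As in [21], intents and relevance values are given.

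The oracle target also matters. With the lower targets used in the hardness proof of [21], deciding whether the optimum is zero is Set Cover. No efficient algorithm then has a finite ratio unless NP $\subseteq$ BPP.

## 8 Conclusion

The probability ranking principle survives the move from average relevance to tail risk, at a price of $\Theta(1+\log(1/\beta))$. One efficiently computable list attains this price at every depth, and no list does better in general. The sharp constant remains open, as does the question of whether a fast sorting rule can give the same guarantee.

## A Proofs

### A.1 Proof of Lemma 1: Splicing

The sets $T_k\setminus A$ and $R_k\cap(A'\setminus A)$ are both initial segments of $A'\setminus A$ in the order of $R$. Take $W=A$ if the first is contained in the second, and $W=A'$ otherwise.

In both cases $T_k\setminus R_k\subseteq W$, and $R_k\setminus T_k$ is disjoint from $W$. These two differences have equal size. Exchanging them in $W$ gives a set of size $|W|$, whose value exceeds that of $W$ by at most $\ell(W)$. Therefore

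$$\ell(T_k)-\ell(R_k)=r(R_k\setminus T_k)-r(T_k\setminus R_k)\le\ell(W).\qquad\blacksquare$$

### A.2 Proof of Lemma 2: One Cutoff

**Step 1 (relaxation).** Write $I_d=(\theta_k-r(d))_+$ and $O_d=(r(d)-\theta_k)_+$ for the vectors in (3). Given $B$, we seek a fractional $k$-set $x$ such that

- $x_d=0$ if $\rho(I_d)>B$, and $x_d=1$ if $\rho(O_d)>B$;
- $\rho(\ell(x))\le B$;
- $\big\langle\sum_d x_d(I_d-B)_++(1-x_d)(O_d-B)_+\big\rangle\le\beta B$.

This is a linear program. If $B\ge\mathrm{OPT}_k$, an optimal set $S$ is feasible. The first two conditions are immediate. For the third, the left side is at most $\langle(\ell(S)-B)_+\rangle$. This is at most $\beta\,\mathrm{OPT}_k$, because the minimizing $\zeta$ in $\rho(\ell(S))$ can be taken in $[0,\mathrm{OPT}_k]$.

Try powers of two, starting from the least one that is at least $\nu_k$. By (2), after $O(L)$ trials we reach a feasible $B=B_k<2\,\mathrm{OPT}_k$, with a solution $x=x_k$.

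**Step 2 (rounding).** Dependent rounding [11, 20] samples in polynomial time a $k$-set $S$ with marginals $x$ such that, for all $Q\subseteq\mathcal D$,

$$\Pr(Q\subseteq S)\le\prod_{d\in Q}x_d,\qquad\Pr(Q\cap S=\varnothing)\le\prod_{d\in Q}(1-x_d).$$

The set $S$ is always $B$-admissible. Fix an intent, and let $X$ be either $\sum_{d\in S}\min\{I_d,B\}$ or $\sum_{d\notin S}\min\{O_d,B\}$. Expanding the product $e^{X/B}$ and using these inequalities gives $\mathbb E e^{X/B}\le e^{(e-1)\mathbb EX/B}$. Since $z_+\le e^z$,

$$\mathbb E\big(X-2\,\mathbb EX-B\ln(1/\beta)\big)_+\le\beta B.$$

Add both sums and the parts of the terms above $B$. This gives $\ell(S)\le2\ell(x)+2B\ln(1/\beta)+E$, where $E\ge0$ and $\mathbb E\langle E\rangle\le3\beta B$. By (1), $\mathbb E\,\mathrm{VRisk}(S)\le5LB$. We resample until $\mathrm{VRisk}(S)\le10LB$, and each trial succeeds with probability at least $1/2$. $\blacksquare$

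### A.3 Proof of Proposition 1: Stochastic Principle

**Step 1 (a symmetric projection).** Fix a linear order on $\mathcal D$. For sets $P$ and $A$, define

$$\Pi_P(A)=\begin{cases}(A\cup P)\setminus\{\text{first }|P\setminus A|\text{ elements of }A\setminus P\},&|A|\ge|P|,\\ (A\cap P)\cup\{\text{first }|A\setminus P|\text{ elements of }P\setminus A\},&|A|\le|P|.\end{cases}$$

The result has size $|A|$, is nested with $P$, and lies between $A\cap P$ and $A\cup P$. It is obtained by replacing exactly $\operatorname{cr}(A,P)$ elements of $A$. We claim that

$$\mathbf 1_{\Pi_P(A)}+\mathbf 1_{\Pi_A(P)}=\mathbf 1_A+\mathbf 1_P,\tag{5}$$

$$\operatorname{cr}(\Pi_P(A),\Pi_P(A'))\le\operatorname{cr}(A,A').\tag{6}$$

Identity (5) holds because both projections use the same set of first elements.

For (6), assume $|A|\le|A'|$. If $|P|$ lies between the two sizes, the projections are nested. Complementation commutes with projection and preserves $\operatorname{cr}$, so it remains to treat $|P|\le|A|\le|A'|$. Let $X$ and $X'$ be the sets removed from $A$ and $A'$, and let $Z=A\setminus A'$. Then

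$$\Pi_P(A)\setminus\Pi_P(A')=\big(Z\setminus(P\cup X)\big)\cup\big((A\cap X')\setminus X\big).$$

If the second part is empty, we are done. Otherwise an element of $X'$ comes after all of $X$, so $X\cap A'\subseteq X'$. The second part then has size at most

$$|X'|-|X\cap A'|=|P\setminus A'|-|P\setminus A|+|X\cap Z|\le|P\cap Z|+|X\cap Z|.$$

The total is at most $|Z|$, which proves (6).

**Step 2 (quicksort on sets).** Take $k$-sets $S_k$ and weights $\lambda_k$ with sum 1. Divide $[0,1]$ into intervals of lengths $\lambda_k$, in increasing order of $k$, and let $k(u)$ be the label of $u$. Start with $A_0(u)=S_{k(u)}$. Put $A_0(u)=\varnothing$ for $u<0$ and $A_0(u)=\mathcal D$ for $u>1$.

Points of $[-2,3]$ arrive as a Poisson process of unit intensity in space and time. When $v$ arrives, its current set $P$ becomes a *pivot*, and every current set $A$ is replaced by $\Pi_P(A)$. Write $A_t(u)$ for the sets at time $t$.

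From its arrival on, a pivot is unchanged and stays nested with all sets. Indeed, projecting between two sets on the same side of $P$ keeps the result on that side, and sets on opposite sides do not affect each other. Almost surely every label of positive weight eventually arrives, and the process ends in a nested family $T(u)$.

**Step 3 (loss in a window).** Fix $G\subseteq\mathcal D$. Choose $u_0\in[0,1]$ so that the sets to the left of $u_0$ have size at most $|G|$, and those to the right have size at least $|G|$. Put $g(u)=\operatorname{cr}(A_0(u),G)$ and $f(u)=\mathbb E\operatorname{cr}(T(u),G)$. We show that, for $0<h\le1$,

$$\int_{|u-u_0|\le h}f(u)\,du\le7\int g(u)\min\Big\{1,\frac h{|u-u_0|}\Big\}\,du.\tag{7}$$

Apply every projection to $G$ as well, obtaining sets $G_t$. By (6), $\operatorname{cr}(A_t(u),G_t)\le g(u)$ at all times. An arrival at $u$ therefore replaces at most $g(u)$ elements of $G_t$. It replaces none if a point between $u$ and $u_0$ has already arrived. The first such point arrives at expected time $1/|u-u_0|$.

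Let $\tau$ be the first time by which both $[u_0-2h,u_0-h]$ and $[u_0+h,u_0+2h]$ have received a point. Then $\mathbb E\tau=3/(2h)$. Let $H$ count the replacements in $G_t$ up to and including time $\tau$. Arrivals have unit intensity, so

$$\mathbb EH\le\int g(u)\min\Big\{\frac3{2h},\frac1{|u-u_0|}\Big\}\,du.$$

Also $\operatorname{cr}(A_\tau(u),G)\le g(u)+H$ for all $u$.

Let $J$ be the interval between the first arrivals in those two ranges. After time $\tau$, arrivals outside $J$ do not change the sets in $J$. Let $\delta(v,u)$ be the change in $\operatorname{cr}(A_t(u),G)$ that an arrival at $v$ would cause. For sets of fixed size, $\operatorname{cr}(A,G)$ is affine in $\mathbf 1_A$. Hence (5) gives $\delta(v,u)=-\delta(u,v)$.

The drift of $\int_J\operatorname{cr}(A_t(u),G)\,du$ is thus $\int_J\int_J\delta=0$, and this integral is a bounded martingale after $\tau$. Since $[u_0-h,u_0+h]\subseteq J\subseteq[u_0-2h,u_0+2h]$,

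$$\int_{|u-u_0|\le h}f\le\int_{|u-u_0|\le2h}g+4h\,\mathbb EH.$$

Substituting the bound on $\mathbb EH$ proves (7).

**Step 4 (from windows to weights).** This step is a standard argument from real interpolation [6]. Let $\varphi\ge0$ be a step function supported on $[0,1]$. Its maximal function $M\varphi(u)$ is the supremum of its averages over intervals containing $u$. We show that

$$\int\varphi f\le28\int g\,M\varphi.\tag{8}$$

Put $\Phi(h)=\int_{|u-u_0|\le h}\varphi$, and let $\Phi^*$ be its least concave majorant on $[0,\infty)$. It vanishes at 0 and is constant for $h\ge1$. So $\Phi^*(s)=\int\min\{s,h\}\,\mu(dh)$ for some measure $\mu$ on $(0,1]$.

By unimodality, $f$ is nonincreasing in $|u-u_0|$ on each side of $u_0$. On either side, the mass of $\varphi$ within distance $s$ of $u_0$ is at most $\Phi^*(s)$. Integrating over the level sets of $f$ and then using (7) gives

$$\int\varphi f\le\int(\Phi^*)'(|u-u_0|)f(u)\,du=\int\mu(dh)\int_{|u-u_0|\le h}f\le7\int g(u)\frac{\Phi^*(|u-u_0|)}{|u-u_0|}\,du.$$

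Let $s=|u-u_0|$. For $h\ge s$, the window of radius $h$ contains $u$, so $\Phi(h)\le2h\,M\varphi(u)$. By monotonicity, $\Phi(h)\le2(s+h)M\varphi(u)$ for all $h\ge0$. This bound is affine in $h$, so it also bounds $\Phi^*$. Thus $\Phi^*(s)\le4s\,M\varphi(u)$, which proves (8).

**Step 5 (duality).** By the minimax theorem and the dual form of $\rho$, it suffices to prove the following. For any probability vector $\lambda$ on $K$ and any $\varphi_k\in\mathcal W$, some stochastic ranking satisfies $\sum_k\lambda_k\langle\varphi_k\ell(Y_k)\rangle\le56LB$.

Draw $k$-sets $S_k$ with marginals $x_k$, run Step 2, and extend the result to a ranking. Let $Y$ be its expected permutation matrix. Set $\varphi_c(u)=\varphi_{k(u),c}$ on $[0,1]$. The process does not depend on $G$, so (8) applies to every $G_{c,t}$ with weight $\varphi_c$. Integrating over $t$ by (4) and averaging gives

$$\sum_k\lambda_k\langle\varphi_k\ell(Y_k)\rangle\le28\int_0^1\big\langle M\varphi(u)\,\ell(x_{k(u)})\big\rangle\,du.$$

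We have $\varphi_c\le M\varphi_c\le1/\beta$ almost everywhere. Therefore $M\varphi(u)/\langle M\varphi(u)\rangle\in\mathcal W$, and the integrand is at most $B\langle M\varphi(u)\rangle$.

The Hardy–Littlewood inequality on the line [13] states that $|\{M\varphi_c>t\}|\le2\|\varphi_c\|_1/t$. Hence

$$\int_0^1M\varphi_c\le1+\int_1^{1/\beta}\frac{2\|\varphi_c\|_1}t\,dt=1+2\|\varphi_c\|_1\ln(1/\beta).$$

Since $\sum_cp_c\|\varphi_c\|_1=1$, the total is at most $28B(1+2\ln(1/\beta))\le56LB$.

Finally, the primal form of $\rho$ turns the constraints on $Y$ into a linear program of polynomial size. $\blacksquare$

### A.4 Proof of Lemma 3: Rounding

**Step 1 (random intervals).** Write $F_d(k)=Y_k(d)$, with $F_d(0)=0$. Draw independent uniform variables $\xi_d\in(0,1/4)$. Let $\mathrm{lo}_d\le\mathrm{md}_d\le\mathrm{hi}_d$ be the first ranks at which $F_d\ge\xi_d$, $F_d\ge1/2$, and $F_d>1-\xi_d$, respectively. Then

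$$\Pr(\mathrm{lo}_d\le k)=\min\{1,4F_d(k)\},\qquad\Pr(\mathrm{hi}_d>k)=\min\{1,4(1-F_d(k))\}.$$

For $0\le i,j\le n$, define

$$U_i=\Big\lceil\max_{j\ge i}\sum_{d:\,i<\mathrm{md}_d\le j}\big(F_d(i)-\tfrac12\mathbf 1[\mathrm{lo}_d\le i]\big)\Big\rceil,$$

$$U'_j=\Big\lceil\max_{i\le j}\sum_{d:\,i<\mathrm{md}_d\le j}\big(1-F_d(j)-\tfrac12\mathbf 1[\mathrm{hi}_d>j]\big)\Big\rceil.$$

These satisfy $0\le U_i\le i$ and $0\le U'_j\le n-j$.

Every summand has the form $X=\alpha-\frac12\mathrm{Bernoulli}(\min\{1,4\alpha\})$ with $\alpha\le1/2$. If $\alpha\ge1/4$, then $X\le0$. Otherwise $\mathbb Ee^{2X}\le\exp(2\alpha-4\alpha(1-e^{-1}))\le1$. The summands are independent, so the maximal inequality for nonnegative supermartingales gives

$$\Pr(U_i>z),\ \Pr(U'_j>z)\le e^{-2z}\qquad\text{for integers }z\ge0.$$

**Step 2 (matching).** For $i<j$, the number of documents with $i<\mathrm{lo}_d$ and $\mathrm{hi}_d\le j$ is at most

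$$\sum_{d:\,i<\mathrm{md}_d\le j}\big(1-\tfrac12\mathbf 1[\mathrm{lo}_d\le i]-\tfrac12\mathbf 1[\mathrm{hi}_d>j]\big)\le\sum_d\big(F_d(j)-F_d(i)\big)+U_i+U'_j=j-i+U_i+U'_j.$$

Allow document $d$ to take any rank in the window

$$\big(\mathrm{lo}_d-1-U_{\mathrm{lo}_d-1},\ \mathrm{hi}_d+U'_{\mathrm{hi}_d}\big].$$

Consider the documents whose windows lie in a given interval of ranks. Put $i=\min\mathrm{lo}_d-1$ and $j=\max\mathrm{hi}_d$ over these documents. The interval contains $(i-U_i,\,j+U'_j]$, so it has at least as many ranks as there are such documents. Hall's condition holds, and a perfect matching gives the ranking $R$.

Let $V_k=\max_{i\ge k}(U_i-(i-k))$. A document with $\mathrm{lo}_d>k$ has rank greater than $k-V_k$. Thus at most $V_k$ such documents lie in $R_k$. A union bound gives $\Pr(V_k>z)\le2e^{-2z}$. Symmetrically, at most $V'_k=\max_{j\le k}(U'_j-(k-j))$ documents with $\mathrm{hi}_d\le k$ lie outside $R_k$, and $V'_k$ has the same tail bound.

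**Step 3 (all prefixes).** For $k\le|G|$ we have $e_k(G)=\sum_{d\notin G}F_d(k)$ and

$$\operatorname{cr}(R_k,G)\le N_k+V_k,\qquad N_k=\#\{d\notin G:\mathrm{lo}_d\le k\}.$$

Here $N_k$ is a sum of independent indicators with mean at most $4e_k(G)$. For an integer $s\ge1$, let $k_s$ be the largest $k\in\{0,\dots,|G|\}$ with $e_k(G)\le s$. Then $\mathbb E2^{N_{k_s}}\le e^{4s}$. For integers $z\ge0$, it follows that

$$\Pr(N_{k_s}>8s+z)\le4^{-s}2^{-z},\qquad\Pr(V_{k_s}>s+z)\le2\cdot4^{-s}2^{-z}.$$

With probability at least $1-2^{-z}$, none of these events occurs for any $s$. In that case, given $k\le|G|$, take $s=\lfloor e_k(G)\rfloor+1$. Unimodality gives

$$\operatorname{cr}(R_k,G)\le\operatorname{cr}(R_{k_s},G)\le9s+2z\le9e_k(G)+9+2z.$$

For $k\ge|G|$ the argument is symmetric, using the documents of $G$ with $\mathrm{hi}_d>k$ and the variables $V'_k$. Hence $\Pr(Z_G>9+2z)\le2^{1-z}$.

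So $Z_G$ is stochastically dominated by $11+2\Gamma$, where $\Pr(\Gamma=j)=2^{-j}$ for $j\ge1$. Therefore

$$\mathbb Ee^{Z_G/25}\le\frac{e^{13/25}}{2-e^{2/25}}<2.\qquad\blacksquare$$

### A.5 Proof of Theorem 1: One Ranking for All Cutoffs

We follow Algorithm 1. In Steps 1–3, fix a value $B$ and its set of cutoffs $K$.

**Step 1 (the groups nest).** Let $a<a'$ be the first cutoffs of consecutive groups. By maximality, $\rho(\theta_a-\theta_{a'})>2B$. If some $d$ belonged to $S_a\setminus S_{a'}$, then

$$\theta_a-\theta_{a'}\le(\theta_a-r(d))_++(r(d)-\theta_{a'})_+,$$

and admissibility would give $\rho(\theta_a-\theta_{a'})\le2B$. Hence $S_a\subseteq S_{a'}$.

For the last cutoff $b$ of the group, splice a ranking that begins with $S_b$ between $S_a$ and $S_{a'}$. In the final group, use $\mathcal D$ in place of $S_{a'}$. Lemmas 1 and 2 give $\mathrm{VRisk}(T_a)\le10LB$ and $\mathrm{VRisk}(T_b)\le20LB$.

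**Step 2 (local loss).** Fix a group and let $\Delta=\theta_a-\theta_b$, so that $\rho(\Delta)\le2B$. Define

$$\ell^{\mathrm{loc}}_c(S)=\int_{\theta_{c,b}}^{\theta_{c,a}}\operatorname{cr}(S,G_{c,t})\,dt\le\ell_c(S).$$

This is the loss for the relevance function clipped to $[\theta_{c,b},\theta_{c,a}]$, so Lemma 1 applies to it.

Round $Y$ to a ranking $R$ by Lemma 3. Let $Z_c$ be the average of $Z_{G_{c,t}}$ over this range of $t$, with $Z_c=0$ if $\Delta_c=0$. Then $\ell^{\mathrm{loc}}(R_k)\le9\ell(Y_k)+\Delta Z$ for every $k$. Jensen's inequality gives $\mathbb Ee^{Z_c/25}\le2$.

With $z_0=25\ln(2/\beta)$, we obtain $\mathbb E(Z_c-z_0)_+\le25\beta$. By (1),

$$\mathbb E\rho(\Delta Z)\le z_0\,\rho(\Delta)+25\langle\Delta\rangle\le100LB.$$

With probability at least $1/2$, we therefore have

$$\rho(\ell^{\mathrm{loc}}(R_k))\le(9\cdot56+200)LB=704LB\qquad\text{for all }k\text{ in the group}.\tag{9}$$

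This condition can be checked in polynomial time, and we resample until it holds. Splicing $R$ between $T_a$ and $T_b$ gives sets $T_k$ with $\rho(\ell^{\mathrm{loc}}(T_k))\le724LB$.

**Step 3 (remaining loss).** If $t>\theta_{c,a}$, then $|G_{c,t}|<a$, and unimodality gives $\operatorname{cr}(T_k,G_{c,t})\le\operatorname{cr}(T_a,G_{c,t})$. If $t\le\theta_{c,b}$, then $|G_{c,t}|\ge b$, and the same holds with $T_b$ in place of $T_a$. Thus

$$\ell(T_k)\le\ell^{\mathrm{loc}}(T_k)+\ell(T_a)+\ell(T_b).$$

The sets $T_k$, $k\in K$, are nested, and each has VRisk at most $\gamma B$, where $\gamma=754L$.

**Step 4 (merging the classes).** By (2), $\mathrm{OPT}_k=0$ exactly when $\nu_k=0$, and the naive prefixes at these cutoffs have zero loss. We claim that each prefix fixed for the class $B$ has VRisk at most $2\gamma B$. By induction, all previously fixed prefixes have VRisk at most $\gamma B$, because earlier classes have budget at most $B/2$. Lemma 1 adds the loss of only one of them, which proves the claim.

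Since $B_k<2\,\mathrm{OPT}_k$, the final ranking satisfies $\mathrm{VRisk}(R_k)\le3016L\,\mathrm{OPT}_k$ for every $k$. There are at most $n$ classes and at most $n$ groups in total, so the expected running time is polynomial. $\blacksquare$

### A.6 Proof of Theorem 2: Lower Bound

**Construction.** Take a complete binary tree with leaves $1,\dots,2^h$. We define a set $S_i$ for each leaf $i$.

- Each internal node $v$ has a document $d_v$. It belongs to $S_i$ if $i$ is in the left subtree of $v$, or if $i$ lies to the right of all leaves under $v$.
- Each leaf $j$ has two further documents, which belong to $S_i$ exactly when $i\ge j$.

For $i<j$, the difference $S_i\setminus S_j$ consists of the single document at their lowest common ancestor, while $|S_j\setminus S_i|\ge2$. Hence the sizes $k_i=|S_i|$ increase strictly, and $\operatorname{cr}(S_i,S_j)=1$.

Create one intent per leaf, all equally likely, and let $S_i$ be the relevant set of intent $i$. Since $\beta\le2^{-h}$, VRisk is the maximum loss. The set $S_i$ has VRisk 1. Any other $k_i$-set loses at least 1 on intent $i$. So $\mathrm{OPT}_{k_i}=1$.

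**Analysis.** Fix a ranking $R$. Call $v$ *wrong at leaf $i$* if $d_v\in R_{k_i}\triangle S_i$. Suppose $d_v\in R_{k_i}$ for some leaf $i$ in the left subtree of $v$. Then $d_v$ is in all later prefixes, and $v$ is wrong throughout its right subtree. Otherwise $v$ is wrong throughout its left subtree.

Descend from the root, always entering such a subtree. We reach a leaf with $|R_{k_i}\triangle S_i|\ge h$, and hence $\ell_i(R_{k_i})\ge h/2$.

Each node is also wrong at half or more of the leaves beneath it. So the average of $\ell_i(R_{k_i})$ over $i$ is at least $h/4$. Taking expectations proves the claim for random rankings. $\blacksquare$

### A.7 Proof of Theorem 3: Few Cutoffs

Round each positive $\mathrm{OPT}_k$ up to a power of two $B_k$. Within a class $B$, fix an optimal set at the median cutoff. Recurse on both sides, each time splicing an optimal set for the median cutoff between the two nearest fixed sets.

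By Lemma 1, a set at recursion depth $j\ge1$ has VRisk at most $jB$. The depth is at most $\gamma=\lceil\log_2(N+1)\rceil$. Step 4 of Appendix A.5 then merges the classes with VRisk at most $2\gamma B_k\le4\gamma\,\mathrm{OPT}_k$. $\blacksquare$

### A.8 Proof of Proposition 2: Discounted Base Metrics

Both constructions use $m$ equally likely intents, so VRisk is the maximum loss. Documents come in blocks. Each block has a relevance offset common to all intents, and the offsets decrease from block to block. We choose them far enough apart that every intent loses at least $m$ on any set that includes a document while omitting one from an earlier block.

**Part 1.** Take $m^2$ blocks of $m$ documents. The $j$-th document of a block has relevance one below the offset for intent $j$, and equal to the offset for the others.

At the first rank of each block, every ranking has loss at least 1 for some intent. Some single intent is therefore hit at $m$ of these cutoffs. Let $w$ drop by 1 at exactly those $m$ cutoffs. The given ranking has risk at least $m$. A ranking that follows the blocks, and starts those $m$ blocks with different values of $j$, has risk 1.

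The naive ranking minimizes $\langle\ell^w\rangle$ for every $w$, so (1) gives the upper bound.

**Part 2.** Put $w_j=1/\log_2(1+j)$ and $\delta_j=w_j-w_{j+1}$. The DCG@$k$ loss is $\sum_{j<k}\delta_j\ell(R_j)+w_k\ell(R_k)$.

Let $N$ be large and even. Take $N^2/2$ blocks $\{u_i,v_i\}$, where block $i$ corresponds to ranks $2i-1$ and $2i$. Call an odd cutoff $2i-1$ *active* if it exceeds $N$. In the corresponding block, set

$$r_c(v_i)-r_c(u_i)=\begin{cases}\sqrt m,&c\equiv i\pmod m,\\-1,&\text{otherwise}.\end{cases}$$

In the other blocks the two documents are identical. At an active cutoff, placing $u_i$ first costs one intent $\sqrt m$, and placing $v_i$ first costs every other intent 1.

Write $\omega=w_{N^2}$. The $\delta_j$ decrease, $\delta_N=o(\omega)$, and $\sum_{N\le j<N^2}\delta_j=(1+o(1))\omega$. So each residue class modulo $2m$ contributes $(1+o(1))\omega/(2m)$ to this sum.

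The ranking that follows the blocks and always puts $u_i$ first therefore has DCG@$N^2$ risk $(1+o(1))\omega/(2\sqrt m)$. At an active cutoff $k$, reversing only the block at $k$ gives DCG@$k$ risk at most $2w_k$.

Now take any ranking. Suppose that at some active $k=2i-1$, its prefix is not the earlier blocks together with $v_i$. Then its DCG@$k$ risk is at least $\sqrt m\,w_k$, a ratio of at least $\sqrt m/2$. Otherwise every intent has DCG@$N^2$ loss at least $(1-1/m-o(1))\omega/2$. For $m\ge3$ and large $N$, the ratio is again at least $\sqrt m/2$. $\blacksquare$
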